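# Identifying the Generalized Condorcet Winner: A Short Proof and a Corrected Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dueling bandits, a learner repeatedly selects $k$ of $m$ arms and observes a random winner. A generalized Condorcet winner (GCW) is an arm that is most likely to win in every set containing it. Haddenhorst, Bengs and Hüllermeier bounded the number of queries needed to find it with error probability $\gamma$, assuming that it exists and that in every set the likeliest winner leads by at least $h>0$. We give a short, self-contained proof of their main upper bound, for the same algorithm and with no loss in the constants. A random choice of signs reduces the analysis to coin tossing and makes the Dvoretzky–Kiefer–Wolfowitz inequality unnecessary. We also reprove their instance-wise lower bound. Their worst-case lower bound is false for large $k$, and we correct it: for known $h\le 1/2$ and $\gamma\le 1/4$, the optimal worst-case sample complexity is of order $\big(\frac{m}{k^2h^2}+\frac{m}{kh}+\frac1{h^2}\big)\ln\frac1\gamma$.

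## 1 Introduction

A learner who sees only the winners of small contests may still have to name the best arm overall. Haddenhorst, Bengs and Hüllermeier [4] study this task without parametric assumptions. Their main theorem (Theorem 6.2 in [4], with Theorem E.1 as its detailed version) concerns the *Dvoretzky–Kiefer–Wolfowitz tournament* (DKWT). Suppose a GCW exists and every set has a unique likeliest winner, with smallest lead $h$. The theorem states that DKWT, without knowing $h$, finds the GCW with probability at least $1-\gamma$ within

$$O\Big(\frac{m}{kh^2}\,\ln\frac mk\,\big(\ln\ln h^{-1}+\ln\gamma^{-1}\big)\Big)\tag{1}$$

queries. Here each logarithmic term is read as at least $1$.

The original proof starts from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's sharp constant [1, 10], a difficult theorem that it cites. It then analyzes three nested algorithms in turn. Our proof, all of which is in Appendix A, simplifies both parts.

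- The DKW inequality is replaced by a sign flip and the tail bound for a single coin, which we also prove. This gives exactly the constants for which DKWT is tuned.
- The intermediate results (Lemmas D.2, D.5 and 4.3, Proposition 4.4 and the two claims behind Theorem E.1 in [4]) are replaced by one union bound.

The companion result, Theorem 5.2 in [4], has two parts. We prove its instance-wise lower bound in full. Its second part asserts that every algorithm that is correct with probability $1-\gamma$ on all models with a GCW and leads at least $h$ satisfies

$$\sup_{\mathbf P}\mathbb E_{\mathbf P}[T]\ \ge\ \frac{m(1-h^2)}{4kh^2}\ln\frac1{2.4\gamma},\tag{2}$$

where $T$ is the number of queries and $\mathbf P$ ranges over these models. **We do not prove (2), because it is false in general.** We refute it and prove a replacement that is optimal up to an absolute constant for $h\le1/2$ and $\gamma\le1/4$.

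Sections 2 and 3 cover earlier work and the setting. Sections 4–6 state the results, and the appendices contain all proofs.

## 2 Related Work

**Winner identification.** DKWT is due to [4]. So are the swapping and counting arguments behind the instance-wise lower bound, which build on Saha and Gopalan [12]. For $k=2$, Saad, Thuot and Verzelen [11] obtain finer instance-dependent bounds. Our correction does not affect that case. The Plackett–Luce results of [4], which are derived from [12], are not treated here.

**Concentration.** Besides the DKW inequality, the standard route to a sup-norm bound independent of $k$ combines McDiarmid's martingale inequality with an estimate of the expected deviation (cf. Kontorovich and Painsky [8]). We need only the two-valued case of Hoeffding's inequality [5]. The sign flip is itself classical: it underlies Lévy's symmetrization inequalities [9, Chapter 2] and Freivalds' verification of matrix products [3].

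**Tools for the correction.** Lemma B.1 is a special case of the change-of-measure inequality of Kaufmann, Cappé and Garivier [7], proved here by the usual Donsker–Varadhan argument. Our hard instances come from Appendices C and F of [4], and our way of perturbing the first one mimics the raising of a Plackett–Luce weight in [12]. Algorithm 3 and its analysis adapt median elimination [2] and sequential halving [6]. We know of no earlier refutation of (2).

## 3 The GCW Identification Problem

Let $2\le k\le m$ and $\gamma\in(0,1)$, and write $[m]_k$ for the family of $k$-subsets of $[m]=\{1,\dots,m\}$. A *probability model* $\mathbf P$ assigns to each $S\in[m]_k$ a distribution $\mathbf P(\cdot|S)$ on $S$. A query of $S$ returns a fresh sample from this distribution.

For a distribution $\mathbf p$, the *lead* $h(\mathbf p)$ is its largest entry minus its second largest. If $h(\mathbf p)>0$, the index of the largest entry is $\operatorname{mode}(\mathbf p)$. Put $h(\mathbf P):=\min_S h(\mathbf P(\cdot|S))$. For $h\in(0,1)$ we consider the following assumptions.

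- $\exists\mathrm{GCW}$: some arm $i$, called a GCW, has $\mathbf P(i|S)\ge\mathbf P(j|S)$ for all $S\ni i$ and $j\in S\setminus\{i\}$.
- $\exists h\mathrm{GCW}$: the same holds with $\mathbf P(i|S)\ge\mathbf P(j|S)+h$.
- $\Delta^0$ and $\Delta^h$: $h(\mathbf P)>0$ and $h(\mathbf P)\ge h$, respectively.

Under $\exists\mathrm{GCW}\wedge\Delta^0$, the GCW is unique and is the mode of every set containing it. Moreover, $\exists\mathrm{GCW}\wedge\Delta^h$ implies $\exists h\mathrm{GCW}$.

Let $PM_k^m(X)$ be the set of models satisfying $X$. An algorithm, possibly randomized, makes $T$ adaptive queries and outputs an arm $D$. It *solves* $\mathcal P_k^{m,\gamma}(X)$ if, on every model in $PM_k^m(X)$, it stops and outputs a GCW with probability at least $1-\gamma$. All constants hidden in $O$ and $\Theta$ are absolute.

## 4 The Single Bandit Case

When $m=k$, the task is to find the mode of one distribution. The next lemma is the only concentration result needed for the main theorem.

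**Lemma 4.1.** *Let $\hat{\mathbf p}$ be the empirical distribution of $n$ independent samples from a distribution $\mathbf p$ on $[k]$. For every $\varepsilon>0$,*
$$\mathbb P\big(\|\hat{\mathbf p}-\mathbf p\|_\infty\ge\varepsilon\big)\le4e^{-n\varepsilon^2/2}.$$

The mode identification routine of [4] (Algorithms 1 and 2 there) can be written as one loop.

> **Algorithm 1** (a match on $S$ with error parameter $\delta$).
> Put $h_s:=2^{-s-1}$, $\delta_s:=\frac{6\delta}{\pi^2s^2}$ and $n_s:=\lceil8h_s^{-2}\ln(4/\delta_s)\rceil$. For $s=1,2,\dots$:
> 1. Query $S$ a further $n_s$ times, and let $\hat{\mathbf p}$ be the empirical distribution of this batch.
> 2. If $h(\hat{\mathbf p})>h_s$, stop and return $\operatorname{mode}(\hat{\mathbf p})$.

## 5 Lower Bounds for the General Problem

Write $\mathrm{KL}(\mathbf p,\mathbf q):=\sum_{j:p_j>0}p_j\ln(p_j/q_j)$ and $L:=\ln\frac1{2.4\gamma}$. For a model satisfying $\Delta^0$, let $\mathcal S_l$ be the family of sets that contain $l$ and whose mode is not $l$. For $S\in\mathcal S_l$, obtain $\mathbf P^{[l]}(\cdot|S)$ from $\mathbf P(\cdot|S)$ by swapping the probabilities of $l$ and the mode.

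**Theorem 5.1.** *Let $h\in(0,1)$ and $\mathcal M:=PM_k^m(\exists\mathrm{GCW}\wedge\Delta^h)$. Every solution to $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}\wedge\Delta^h)$ satisfies the following.*

*(i) If $\mathbf P\in\mathcal M$ has GCW $i$ and $\mathbf P(j|S)>0$ for all $j\in S\in[m]_k$, then*
$$\mathbb E_{\mathbf P}[T]\ge\frac L{k-1}\sum_{l\ne i}\ \min_{S\in\mathcal S_l}\frac1{\mathrm{KL}\big(\mathbf P(\cdot|S),\mathbf P^{[l]}(\cdot|S)\big)}.$$

*(ii) With $\kappa:=\frac{1+(k-1)h}{k-1+h}$,*
$$\sup_{\mathbf P\in\mathcal M}\mathbb E_{\mathbf P}[T]\ge\max\Big\{\kappa\,\frac{m-1}{k-1},\,1\Big\}\,\frac{1-h^2}{4h^2}\,L.$$

Part (i) is the instance-wise bound of [4]. Part (ii) implies (2) with an extra factor $\kappa\ge1/k$, so the order of (2) is correct for each fixed $k$. For $k=2$ we have $\kappa=1$ and recover Corollary F.4 in [4] exactly.

## 6 Upper Bounds for the General Problem

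### 6.1 The main theorem

> **Algorithm 2** (DKWT [4]).
> Put $R:=\lceil m/(k-1)\rceil$ and $\delta:=\gamma/R$, and choose any $S_1\in[m]_k$.
> For $r=1,\dots,R$, let $i_r$ be the output of Algorithm 1 on $S_r$. If $r<R$, form $S_{r+1}$ from $i_r$ and $k-1$ other arms, as many as possible of which have not played yet.
> Return $i_R$.

With this value of $\delta$, define for $x\in(0,1]$
$$s(x):=\min\{s\ge1:2^{-s}\le x\},\qquad t(x):=\sum_{s\le s(x)}n_s.$$

**Theorem 6.1.** *Let $\mathbf P\in PM_k^m(\exists\mathrm{GCW}\wedge\Delta^0)$ and $h:=h(\mathbf P)$. Then DKWT stops almost surely. With probability at least $1-\gamma$, it returns the GCW and*
$$T\ \le\ \sum_{r=1}^Rt\big(h(\mathbf P(\cdot|S_r))\big)\ \le\ \frac{176R}{h^2}\,\ln\frac{7R\log_2^2(2/h)}{\gamma}.\tag{3}$$

This contains both forms of the main theorem of [4]. Since $R\le3m/k$, the last bound implies (1), and its logarithms are added instead of multiplied. Theorem E.1 in [4] bounds $T$ by the maximum of the middle expression over all covers of $[m]$ by $R$ sets from $[m]_k$, with $s(x)$ replaced by $\lceil\log_2(3/x)\rceil-1\ge s(x)$. It follows from (3) because $S_1,\dots,S_R$ is such a cover.

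### 6.2 The optimal worst-case rate for known $h$

Finding the mode of a set can take order $h^{-2}$ queries. Discarding half of the set can be much cheaper, since most arms win with probability $O(1/k)$ and so their counts have small variance.

> **Algorithm 3** (halving, with $h$ as input).
> Put $A:=[m]$. In rounds $r=1,2,\dots$, as long as $|A|>k$:
> 1. Choose $\lfloor|A|/k\rfloor$ disjoint $k$-subsets of $A$. Query each of them $\nu_r:=\lceil(16/k+2h)h^{-2}\ln(2^{r+3}/\gamma)\rceil$ times.
> 2. For each of these sets, delete from $A$ its $\lfloor k/2\rfloor$ arms with the fewest wins in this round.
>
> Finally, query a $k$-set containing $A$ exactly $\lceil8h^{-2}\ln(8/\gamma)\rceil$ times and return its most frequent winner. Ties are broken arbitrarily throughout.

Let $H:=\frac m{k^2h^2}+\frac m{kh}+\frac1{h^2}$.

**Theorem 6.2.** *For every $h\in(0,1)$, Algorithm 3 solves $\mathcal P_k^{m,\gamma}(\exists h\mathrm{GCW})$ and always stops within $O(H\ln(2/\gamma))$ queries.*

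**Corollary 6.3.**

*(i) For $h\le1/2$ and $\gamma\le1/4$, the optimal worst-case expected number of queries for $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}\wedge\Delta^h)$ is $\Theta(H\ln\gamma^{-1})$.*

*(ii) Inequality (2) fails for $m=k^2$, $h=1/k$, $\gamma=1/10$ and all sufficiently large $k$.*

**Remark 6.4.** The derivation of (2) breaks at the last inequality of display (19) in [4]. The sampling proportions of the algorithm depend on the model, but that step replaces them by one weight vector shared by all models under the minimum.

## 7 Conclusion

The guarantee for DKWT follows from a sign flip, the tail bound for a coin and one union bound. For $h\le1/2$ and $\gamma\le1/4$, its leading factor $m/(kh^2)$ exceeds the optimal factor $H$ by order $\min\{k,1/h,m/k\}$. Algorithm 3 closes this gap when $h$ is known. We have not determined the optimal rate for unknown $h$.

## A Proof of the Main Theorem

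**Proof of Lemma 4.1.** Let $X_1,\dots,X_n$ be the samples and $Z:=\hat{\mathbf p}-\mathbf p$. Draw $\sigma$ uniformly from $\{-1,1\}^k$, independently of the samples. We show that
$$\tfrac12\,\mathbb P(\|Z\|_\infty\ge\varepsilon)\ \le\ \mathbb P(|\langle\sigma,Z\rangle|\ge\varepsilon)\ \le\ 2e^{-n\varepsilon^2/2}.$$

For the first inequality, fix the samples and suppose $|Z_j|\ge\varepsilon$. Flipping $\sigma_j$ moves $\langle\sigma,Z\rangle$ by at least $2\varepsilon$. Hence $|\langle\sigma,Z\rangle|\ge\varepsilon$ for at least half of all $\sigma$.

For the second, fix $\sigma$. Then $\langle\sigma,Z\rangle=\frac1n\sum_t(Y_t-\mathbb EY_t)$ for the iid $\pm1$-valued variables $Y_t:=\sigma_{X_t}$. The function $\psi(\lambda):=\ln\mathbb Ee^{\lambda Y_1}$ has $\psi''=1-(\psi')^2\le1$, so $\mathbb Ee^{\lambda n\langle\sigma,Z\rangle}\le e^{n\lambda^2/2}$. Markov's inequality with $\lambda=\pm\varepsilon$ bounds each tail by $e^{-n\varepsilon^2/2}$. ∎

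**Proof of Theorem 6.1.** Consider batch $s$ of match $r$, and write $\mathbf p:=\mathbf P(\cdot|S_r)$. Call this batch *bad* if it is drawn and $\|\hat{\mathbf p}-\mathbf p\|_\infty\ge h_s/2$. By Lemma 4.1, applied conditionally on the past, it is bad with probability at most $4e^{-n_sh_s^2/8}\le\delta_s$. Hence, with probability at least $1-R\sum_s\delta_s=1-\gamma$, no batch is bad.

In a drawn batch that is not bad, each difference $\hat p_i-\hat p_j$ deviates from $p_i-p_j$ by less than $h_s$. This has two consequences:

(a) If the batch ends the match, the match returns $\operatorname{mode}(\mathbf p)$.

(b) If $h(\mathbf p)\ge2h_s=2^{-s}$, the batch ends the match.

Suppose no batch is bad. By (b), match $r$ takes at most $t(h(\mathbf P(\cdot|S_r)))$ queries, which is the first inequality in (3). Every arm plays, since $1+R(k-1)\ge m$. By (a), the GCW wins its first match and all later ones, so it is returned.

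For the second inequality in (3), note that $t$ is nonincreasing, $n_s\le33\cdot4^s\ln(7Rs^2/\gamma)$ and $2^{s(h)}\le2/h$. Summing the geometric series gives
$$t(h)\le44\cdot4^{s(h)}\ln\frac{7R\,s(h)^2}\gamma\le\frac{176}{h^2}\ln\frac{7R\log_2^2(2/h)}\gamma.$$

Finally, if match $r$ runs forever, then by (b) its batch $s$ is bad for every $s\ge s(h)$. This has probability at most $\inf_s\delta_s=0$. ∎

## B Proof of Theorem 5.1

We may assume $L>0$, so that $\gamma<1/2$. We may also assume $\mathbb E_{\mathbf P}[T]<\infty$ for each model $\mathbf P$ on which we bound this expectation.

**Lemma B.1.** *Let $\mathbf P\in\mathcal M$ have GCW $i$, let $l\ne i$, and let $T_l$ count the queries that lie in $\mathcal S_l$. Suppose that for each $S\in\mathcal S_l$ there is a distribution $\mathbf q_S$ on $S$ with mode $l$, lead at least $h$ and $\mathrm{KL}(\mathbf P(\cdot|S),\mathbf q_S)\le d_l<\infty$. Then $\mathbb E_{\mathbf P}[T_l]\ge L/d_l$.*

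*Proof.* Let $\mathbf Q$ be the model that equals $\mathbf q_S$ on each $S\in\mathcal S_l$ and agrees with $\mathbf P$ elsewhere. It lies in $\mathcal M$ and has GCW $l$. Thus the algorithm outputs $i$ with probability at least $1-\gamma$ under $\mathbf P$ and at most $\gamma$ under $\mathbf Q$.

Let $U_t$ be the $t$-th query and $X_t$ its winner, and put
$$\Lambda:=\sum_{t\le T}\ln\frac{\mathbf P(X_t|U_t)}{\mathbf Q(X_t|U_t)}.$$
The summands are almost surely bounded under $\mathbf P$, and both $\{T\ge t\}$ and $U_t$ are determined before $X_t$ is drawn. Conditioning term by term gives $\mathbb E_{\mathbf P}[\Lambda]\le d_l\,\mathbb E_{\mathbf P}[T_l]$.

The algorithm's own choices contribute the same factor to the probability of a finite run under both models. So $e^{-\Lambda}$ is the ratio of the run's probability under $\mathbf Q$ to its probability under $\mathbf P$. With $\rho:=(1-\gamma)/\gamma>1$, summing over runs yields
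$$\mathbb E_{\mathbf P}\big[\rho^{2\cdot\mathbf 1\{D=i\}}e^{-\Lambda}\big]\le1+(\rho^2-1)\gamma=\rho.$$
By Jensen's inequality, $2(1-\gamma)\ln\rho-\mathbb E_{\mathbf P}[\Lambda]\le\ln\rho$. Therefore $\mathbb E_{\mathbf P}[\Lambda]\ge(1-2\gamma)\ln\rho\ge L$.

The last step is a numerical inequality from [7]. To verify it, let $f(\gamma):=(1-2\gamma)\ln\rho+\ln\gamma$. Then $f'=\frac1{1-\gamma}-2\ln\rho$ and $f''\ge8$, so $f\ge f(\frac13)-f'(\frac13)^2/16>-0.87>-\ln2.4$. ∎

**Proof of Theorem 5.1.** Each query lies in $\mathcal S_l$ for exactly $k-1$ arms $l$, none of which is the GCW $i$. Thus, if Lemma B.1 applies to every $l\ne i$,
$$(k-1)\,\mathbb E_{\mathbf P}[T]=\sum_{l\ne i}\mathbb E_{\mathbf P}[T_l]\ge L\sum_{l\ne i}\frac1{d_l}.\tag{4}$$

**Part 1: The instance-wise bound.** Use (4) with $\mathbf q_S:=\mathbf P^{[l]}(\cdot|S)$ and $d_l:=\max_{S\in\mathcal S_l}\mathrm{KL}(\mathbf P(\cdot|S),\mathbf q_S)$.

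**Part 2: The worst-case bound.** From $\ln u\le u-1$ we get, for $x,y\in(0,1)$,
$$\mathrm{kl}(x,y):=\mathrm{KL}\big((x,1-x),(y,1-y)\big)\le\frac{(x-y)^2}{y(1-y)}.\tag{5}$$

Put $b:=(1-h)/k$. In every set, let the smallest arm win with probability $b+h$ and each other arm with probability $b$. This model lies in $\mathcal M$ and has GCW $1$. For $S\in\mathcal S_l$ and $\mathbf p:=\mathbf P(\cdot|S)$, take
$$\mathbf q:=(1-\eta)\mathbf p+\eta\,\mathbf e_l,\qquad\eta:=\frac{2h}{1+h},$$
where $\mathbf e_l$ is the point mass at $l$. Then $q_l-q_j\ge\eta-(1-\eta)h=h$ for all $j\ne l$. Also $q_l=b+\eta(1-b)\ge b+h$, because $1-b\ge(1+h)/2$. The ratio $p_j/q_j$ is the same for all $j\ne l$, so (5) gives
$$\mathrm{KL}(\mathbf p,\mathbf q)=\mathrm{kl}(b,q_l)\le\frac{\eta^2(1-b)^2}{q_l(1-\eta)(1-b)}\le\frac{4h^2}{1-h^2}\cdot\frac{1-b}{b+h}=\frac{4h^2}{(1-h^2)\kappa}.$$
Now (4) yields the first term of the maximum.

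For the second term, let the smallest and second smallest arm of every set win with probabilities $\frac{1+h}2$ and $\frac{1-h}2$. This model also lies in $\mathcal M$, and $\mathcal S_2$ consists of the sets containing both $1$ and $2$. By (5), swapping these two probabilities gives a divergence of at most $4h^2/(1-h^2)$. Apply Lemma B.1 with $l=2$ and use $T\ge T_2$. ∎

## C Remaining Proofs for Section 6

**Proof of Theorem 6.2.** Each round deletes $\lfloor|A|/k\rfloor\lfloor k/2\rfloor\ge\frac{|A|}{2k}\cdot\frac k3=\frac{|A|}6$ arms. Hence round $r$ queries at most $(5/6)^{r-1}m/k$ sets, and
$$T\le\frac mk\sum_{r\ge1}\Big(\frac56\Big)^{r-1}\nu_r+\Big\lceil\frac8{h^2}\ln\frac8\gamma\Big\rceil=O\Big(H\ln\frac2\gamma\Big).$$

**Claim.** The GCW $i$ is deleted in round $r$ with probability at most $2^{-r-1}\gamma$.

*Proof of the Claim.* Condition on the past and suppose that $i$ lies in a queried set $S$, of which there is at most one. Write $\mathbf p:=\mathbf P(\cdot|S)$, and let $N_j$ count the wins of $j\in S$ in this round. Call $j\in S\setminus\{i\}$ *light* if $p_j\le4/k$.

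With $z:=1+kh/8$, every light arm has $zp_j-p_i\le-h/2$. Therefore
$$\mathbb P(N_j\ge N_i)\le\mathbb E\,z^{N_j-N_i}=\big(1+(1-z^{-1})(zp_j-p_i)\big)^{\nu_r}\le\exp\Big(-\frac{\nu_rh^2}{16/k+2h}\Big)\le2^{-r-3}\gamma.$$
If $i$ is deleted, at least $k/2$ other arms of $S$ have $N_j\ge N_i$. Fewer than $k/4$ arms have $p_j>4/k$, so more than $k/4$ light arms have $N_j\ge N_i$. The expected number of such light arms is at most $2^{-r-3}\gamma k$, and Markov's inequality proves the claim. ∎

By the claim, $i$ reaches the final set except with probability at most $\gamma/2$. There, Lemma 4.1 gives $\|\hat{\mathbf p}-\mathbf p\|_\infty<h/2$ except with probability at most $\gamma/2$. In that case $i$ has strictly the most wins and is returned. ∎

**Proof of Corollary 6.3.** Algorithm 3 solves $\mathcal P_k^{m,\gamma}(\exists\mathrm{GCW}\wedge\Delta^h)$, since this assumption implies $\exists h\mathrm{GCW}$.

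(i) The upper bound is Theorem 6.2. For the lower bound, $\kappa\ge\frac{1+(k-1)h}{k}\ge\frac12(\frac1k+h)$ and $\frac{m-1}{k-1}\ge\frac mk$ show that the maximum in Theorem 5.1(ii) is at least $h^2H/4$. In the stated range, we also have $1-h^2\ge\frac34$ and $L\ge\frac13\ln\gamma^{-1}$.

(ii) Here $H=3k^2$, so Algorithm 3 always stops within $O(k^2)$ queries. The right-hand side of (2) equals $\frac14(k^3-k)\ln\frac{25}6$, which is larger for all sufficiently large $k$. ∎
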